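# Reservoir Computing beyond Fading Memory: One Smooth Reservoir for All Noise-Tolerant Targets over a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that the targets of reservoir computing need not have fading memory when the input takes values in a finite alphabet. We consider every target that some system with a compact state space can approximate, for all time, under small bounded state noise. This class contains all fading-memory targets and all finite automata. We construct one $C^\infty$ discrete-time reservoir with two state variables that approximates every target in the class, uniformly over all inputs and times. Its dynamics and initial state are fixed. Only the polynomial readout and the admissible noise level depend on the target and the accuracy. We obtain the same property for a smooth time-periodic differential equation in dimension 25, read once per input letter. Conversely, every $C^2$ reservoir with this property has a zero Lyapunov exponent in each ergodic stationary regime on the closure of its reachable set, and it needs at least two state variables. The constructions prove existence and are not claimed to be efficient.**

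***Index Terms*—Edge of chaos, finite automaton, nonlinear dynamical system, reservoir computing, universality.**

## I. Introduction

Reservoir computing (RC) processes a time series with a fixed dynamical system, the reservoir, followed by a trained static map, the readout [1], [2]. Because training leaves the dynamics untouched, one physical device can serve many tasks. A basic question is therefore which tasks one reservoir can perform.

The classical universality theorems assume fading memory, which says that the remote past has little effect on the output, for both the reservoir and the target [2]–[4]. Sugiura et al. [5] removed this assumption from the reservoir by introducing the neighborhood separation property (NSP). They later obtained a universal reservoir with finitely many outputs [6] and proved that the NSP is also necessary [7]. Roig et al. [8] transferred the criterion to discrete time. They also observed numerically that separation is best when the largest Lyapunov exponent is near zero, in line with the edge-of-chaos hypothesis [9].

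Two problems remain. First, these theorems still require the *target* to have fading memory, which excludes even a flip-flop or a parity counter. Known ways around this restriction use an average error for stochastic inputs [10], train a feedback loop [11], or train an external memory [12]. The last two methods change the dynamics for each task. Second, the NSP is a condition on the input-to-state map, and its connection with marginal stability has rested on simulations and heuristic arguments.

This paper addresses both problems for inputs from a finite alphabet. We replace fading memory of the target by a much weaker requirement: *some* system with a compact state space can approximate the target under small bounded noise. We call a reservoir robustly universal if it approximates all such targets under small bounded noise. By definition, no reservoir with a compact state space can do more under such noise. Our contributions are as follows:

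(i) a robustly universal $C^\infty$ reservoir exists in the plane (Theorem 1);

(ii) a smooth time-periodic differential equation, sampled once per letter, can be robustly universal (Theorem 2);

(iii) every robustly universal $C^2$ reservoir has a zero Lyapunov exponent in each stationary regime (Theorem 3);

(iv) no scalar $C^2$ reservoir is robustly universal, so the dimension in (i) is minimal (Theorem 4).

These statements differ from Turing universality of smooth maps [13], [14], where the program is placed in the initial state. Our reservoir is never told its task. It runs every finite automaton simultaneously on the same input, and the readout selects one afterward. An infinite product of automata does this on an abstract space, and related abstract universal systems are studied in [15]. The difficulty is to do it smoothly in a fixed dimension.

Our construction uses two known ideas. The first is that small perturbations of degenerate returning orbits create nested copies of prescribed dynamics [16], [17]. The second is the processing of letters in blocks, as in the linear speed-up theorem [18]. The new step is to pass the effect of every input letter to all levels of the nested structure, although these levels run arbitrarily slowly and must be added by arbitrarily small smooth perturbations.

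Section II defines and characterizes the target class. Section III constructs the reservoirs. Section IV gives the necessary conditions, and Section V summarizes the results.

*Notation:* Fix $k\ge2$ and $\Sigma=\{1,\dots,k\}$. The set of finite words is $\Sigma^*$, the empty word is $\varnothing$, and $|u|$ is the length of $u$. We use $0$ as a blank letter. The word $u^{[\ell]}$ consists of the last $\ell$ letters of $0^\ell u$. The word $u^{-\ell}$ is $u$ without its last $\ell$ letters, and is empty if $|u|\le\ell$. For maps $f_a$ indexed by letters, $f_{u_1\cdots u_t}=f_{u_t}\circ\cdots\circ f_{u_1}$. Smooth means $C^\infty$, and $\|\cdot\|_r$ is the supremum of all derivatives of order at most $r$. A *body* is a compact convex set with nonempty interior. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

## II. RC for Targets without Fading Memory

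### A. Reservoir Computing Model

A *system* consists of a compact metric space $Z$, continuous maps $f_a:Z\to Z$ $(a\in\Sigma)$, and an initial state $z_{\rm in}$. It evolves by

$$z_t=f_{u_t}(z_{t-1}),\qquad z_0=z_{\rm in}. \tag{1}$$

A system is a *$C^r$ reservoir of dimension $d$* if $Z\subset\mathbb R^d$, the maps $f_a$ are $C^r$ on $\mathbb R^d$, and

$$z_{\rm in}\in\operatorname{int}Z,\qquad f_a(Z)\subset\operatorname{int}Z\quad(a\in\Sigma). \tag{2}$$

Condition (2) ensures that small noise in any direction keeps the state in $Z$. A target is a functional $F:\Sigma^*\to\mathbb R$. Its value $F(u_1\cdots u_t)$ is the desired output at time $t$.

A *$\delta$-trajectory* for $u$ is a sequence in $Z$ satisfying

$$\operatorname{dist}(z_0,z_{\rm in})\le\delta,\qquad \operatorname{dist}\big(z_t,f_{u_t}(z_{t-1})\big)\le\delta\quad(1\le t\le|u|). \tag{3}$$

Let $R_\delta(u)$ be the set of its possible endpoints.

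**Definition 1.** *A system robustly approximates $F$ if, for any $\varepsilon>0$, there exist $\delta>0$ and a continuous $p:Z\to\mathbb R$ such that*

$$\forall u\in\Sigma^*,\ \forall z\in R_\delta(u),\quad |F(u)-p(z)|<\varepsilon. \tag{4}$$

The noise may be adversarial and may act forever. For a reservoir, the Weierstrass theorem allows us to take a polynomial as the readout $p$.

### B. Previous Work

In this setting, $F$ has *fading memory* if

$$\forall\varepsilon>0,\ \exists\ell,\ \forall u,v\in\Sigma^*,\quad u^{[\ell]}=v^{[\ell]}\Rightarrow|F(u)-F(v)|<\varepsilon. \tag{5}$$

The results of [5], [7], and [8] characterize noise-free universality for fading-memory targets. For a finite alphabet, the NSP says that, for each $\ell$, the sets of states reached with different values of $u^{[\ell]}$ have disjoint closures.

Some restriction on the input values is unavoidable for smooth reservoirs of finite dimension. If the letters ranged over an interval, the state after $d+1$ steps would be a continuous map from a $(d+1)$-dimensional cube to $\mathbb R^d$. Such a map is not injective, so the reservoir could not recall all of the last $d+1$ letters with arbitrary accuracy.

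### C. Noise-Tolerant Targets

**Definition 2.** *Let $\mathbb F^{\rm rob}$ be the set of targets that are robustly approximated by at least one system. A reservoir is robustly universal if it robustly approximates every target in $\mathbb F^{\rm rob}$.*

A *summary* is a homomorphism $\pi$ from $\Sigma^*$ to a finite monoid $(G,*)$. There are countably many summaries up to isomorphism. We let $\pi$ send the blank letter to the identity, so that

$$\pi(u)=\pi(u^{-\ell})*\pi(u^{[\ell]}). \tag{6}$$

A target is *finite-state* if it is a function of a summary. These are exactly the outputs of deterministic finite automata, because the transformation of the automaton's states induced by a word is a summary.

**Definition 3.** *A system tracks $\pi$ if, for some $\delta>0$, the following sets are pairwise disjoint:*

$$W_e=\overline{\bigcup_{\pi(u)=e}R_\delta(u)}\qquad(e\in G). \tag{7}$$

Tracking is an analogue of the NSP in which a summary replaces the recent input and noise is allowed.

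**Proposition 1.** *The set $\mathbb F^{\rm rob}$ consists of the uniform limits of finite-state targets. A reservoir is robustly universal if and only if it tracks every summary.*

*Proof of Proposition 1.* We use the finite-precision argument of Casey [19] and Maass and Orponen [20]. Suppose that (4) holds. Take a finite $\delta$-net of $Z$ containing $z_{\rm in}$, and round every update to this net. This defines a finite automaton whose runs are $\delta$-trajectories. Applying $p$ gives a finite-state target within $\varepsilon$ of $F$.

Conversely, if a system tracks $\pi$, Urysohn's lemma gives a continuous readout with any prescribed constant values on the sets $W_e$. Hence, a system that tracks every summary robustly approximates every uniform limit of finite-state targets. Such a system exists: enumerate the summaries $\pi_m:\Sigma^*\to G_m$, and let the letters act by right multiplication on $\prod_mG_m$ with the metric $\sum_m2^{-m}\mathbf 1[e_m\ne e'_m]$.

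Finally, a robustly universal reservoir tracks $\pi$, as is seen by applying (4) with $\varepsilon=1/3$ to an injective integer-valued function of $\pi$. □

For a reservoir and small $\delta$, each nonempty $W_e$ contains a ball of radius $\delta$. Because $Z$ is bounded, no single positive noise level can serve all targets. The dependence of $\delta$ on the target is therefore unavoidable.

### D. Example

By (5) and Proposition 1, every fading-memory target belongs to $\mathbb F^{\rm rob}$. So does the indicator of every regular language.

For another example, let $\Sigma=\{1,2\}$, and let $n_t$ count the letter $2$ in $u_1\cdots u_t$. Define $F(u_1\cdots u_t)=y_t$ by

$$y_t=\tfrac12y_{t-1}+(-1)^{n_t},\qquad y_0=0. \tag{8}$$

Truncating the geometric sum gives finite-state targets, so $F\in\mathbb F^{\rm rob}$. However, the outputs for the words $11\cdots1$ and $21\cdots1$ tend to $2$ and $-2$. Every model with fading memory therefore has uniform error at least $2$ on this target.

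## III. Robustly Universal Reservoir

### A. Shift Register

The first state variable records recent letters. Let $B=3k+2$, $X=[-1,3k+1]$, and

$$b_a(x)=3a+x/B\quad(0\le a\le k),\qquad X_\ell(u)=b_{u^{[\ell]}}(X). \tag{9}$$

We have $b_a(X)\subset(3a-1,3a+1)\subset\operatorname{int}X$. Hence, the intervals $b_v(X)$ with $|v|=\ell$ are at least $B^{-\ell}$ apart, and

$$0\in\operatorname{int}X_\ell(\varnothing),\qquad b_a(X_\ell(u))=X_{\ell+1}(ua)\subset\operatorname{int}X_\ell(ua). \tag{10}$$

Given a summary $\pi$, put $M=|G|$ and identify the set $G$ with $\{0,\dots,M-1\}$. Mollifying at a scale proportional to $B^{-\ell}$ gives a smooth function $c_\ell$ such that

$$c_\ell=\pi(u^{[\ell]})\ \text{ on }X_\ell(u),\qquad \|c_\ell\|_r\le C_{r,M}B^{r\ell}. \tag{11}$$

Thus, an exponentially small multiple of $c_\ell$ is small in $C^r$, yet it reduces a whole block of letters to one digit.

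Let $\mathcal C$ be the space of smooth maps $\mathbb R\times\mathbb R^{d-1}\to\mathbb R^{d-1}$. We give it a complete metric for locally uniform convergence of all derivatives. A map $g\in\mathcal C$ *traps* a body $D$ if $g(X\times D)\subset\operatorname{int}D$. This is an open condition on $g$. Our reservoirs have the form

$$f_a(x,y)=(b_a(x),g(x,y)),\qquad Z=X\times D,\qquad z_{\rm in}=(0,y_{\rm in}), \tag{12}$$

where $g$ traps $D$ and $y_{\rm in}\in\operatorname{int}D$. More generally, the *$P$-step system* of $g$ reads a word $w$ of length $P$ in each step and sends $(x,y)$ to $(b_w(x),g(x,y))$.

### B. Nested Simulation

**Definition 4.** *Let $P'$ be a multiple of $P$, and let $h\in\mathcal C$ trap $D'$. We say that $(g,P,D)$ simulates $(h,P',D')$ and stores $\pi$ if the following data exist: integers $L'\ge L\ge P'$; finitely many smooth embeddings $\gamma_s:D'\to\operatorname{int}D$ with disjoint images, called cells; and an index $s(u)$ for each word $u$ whose length is a multiple of $P'$. They must satisfy the following conditions.*

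*(i) The index $s(u)$ determines $\pi(u^{-L})$.*

*(ii) Let $x\in X_{L'}(u)$, $\eta\in D'$, and $|w|=P'$. Start the $P$-step system of $g$ at $(x,\gamma_{s(u)}(\eta))$ and read $w$. Then its $y$-component stays in $D$, lies in no cell at the intermediate steps, and ends at $\gamma_{s(uw)}(h(x,\eta))$.*

In words, the choice of cell holds a delayed value of $\pi$, while the position inside the cell runs the slower system $h$.

Simulations can be composed. Suppose that a first triple simulates a second, and that the second simulates a third and stores $\pi$. Then the first simulates the third and stores $\pi$. To see this, use pairs of indices, the composed embeddings, the second value of $L$, and the larger value of $L'$. At each intermediate step, the state either avoids all outer cells or lies in an outer cell and avoids its inner cells.

**Lemma 1.** *Suppose that $g$ traps $D$, and that $(g,1,D)$ simulates $(h,P',D')$ and stores $\pi$. If $y_{\rm in}\in\gamma_{s(\varnothing)}(\operatorname{int}D')$, the reservoir (12) tracks $\pi$.*

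*Proof of Lemma 1.* For $|u|$ divisible by $P'$, let $Q(u)=X_{L'}(u)\times\gamma_{s(u)}(D')$. There are finitely many such sets. From (10) and Definition 4,

$$z_{\rm in}\in\operatorname{int}Q(\varnothing),\qquad f_w(Q(u))\subset\operatorname{int}Q(uw)\quad(|w|=P'). \tag{13}$$

Uniform continuity and induction give $R_\delta(u)\subset Q(u)$ for all these $u$ when $\delta$ is small. For $|v|<P'$, the set $R_\delta(uv)$ then lies within a distance of $f_v(Q(u))$ that tends to zero with $\delta$, uniformly in $u$ and $v$. The sets $f_v(Q(u))$ are compact and finite in number. It therefore suffices to prove

$$f_v(Q(u))\cap f_{v'}(Q(u'))\ne\emptyset\ \Rightarrow\ \pi(uv)=\pi(u'v'). \tag{14}$$

Start at a common point and feed the letter $1$ repeatedly. The first positive time at which the $y$-component lies in a cell is $i=P'-|v|=P'-|v'|$. The cell reached gives $s(uv1^i)=s(u'v'1^i)$. Put $j=L-i\ge0$. Condition (i) gives

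$$\pi\big((uv)^{-j}\big)=\pi\big((u'v')^{-j}\big).$$

The $x$-component of the common point gives $(uv)^{[j]}=(u'v')^{[j]}$. Now (6) implies (14). □

We seek a map $\mu\in\mathcal C$ that, after a small perturbation, stores any summary and simulates a copy of itself. Let $D_0,D_1,\dots$ be bodies.

**Assumption 1.** *For any $m\ge0$, $P\ge1$, summary $\pi$, and neighborhood $\mathcal V$ of $\mu$, there exist a multiple $P'$ of $P$, a neighborhood $\mathcal U$ of $\mu$, and a continuous map $\mathcal R:\mathcal U\to\mathcal V$ such that, for any $h\in\mathcal U$:*

*(i) $\mathcal R(h)$ traps $D_m$;*

*(ii) if $h$ traps $D_{m+1}$, then $(\mathcal R(h),P,D_m)$ simulates $(h,P',D_{m+1})$ and stores $\pi$.*

To verify Assumption 1, it suffices to find a continuous $\mathcal R$ satisfying (ii) such that $\mathcal R(\mu)$ traps $D_m$ and is interior to $\mathcal V$. We can then shrink $\mathcal U$.

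**Lemma 2.** *Under Assumption 1, every neighborhood of $\mu$ contains a map $g$ for which (12), with $D=D_0$ and a suitable $y_{\rm in}$, is robustly universal.*

*Proof of Lemma 2.* Enumerate the summaries as $\pi_0,\pi_1,\dots$. Let $P_0=1$, and let $\mathcal V_0$ be a closed neighborhood of $\mu$ inside the given one. Given $P_m$ and $\mathcal V_m$, apply Assumption 1 with $\pi_m$ to obtain $P_{m+1}$ and $\mathcal R_m$. By continuity, we can choose a closed neighborhood $\mathcal V_{m+1}$ of $\mu$ in the domain of $\mathcal R_m$ such that

$$\operatorname{diam}\big(\mathcal R_j\circ\cdots\circ\mathcal R_m(\mathcal V_{m+1})\big)<2^{-m}\qquad(0\le j\le m). \tag{15}$$

For fixed $j$, the sets in (15) decrease with $m$. Hence, $\mathcal R_j\circ\cdots\circ\mathcal R_m(\mu)$ converges to some $g_j\in\mathcal V_j$. Continuity gives $g_j=\mathcal R_j(g_{j+1})$. In particular, every $g_j$ traps $D_j$.

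By composition, $(g_0,1,D_0)$ simulates $(g_{m+1},P_{m+1},D_{m+1})$ and stores $\pi_m$. Let $\Gamma_m$ be the composed embedding for the empty word. Then

$$\Gamma_{m+1}(D_{m+2})\subset\Gamma_m(\operatorname{int}D_{m+1}).$$

By compactness, some $y_{\rm in}$ belongs to all these sets. With $g=g_0$, Lemma 1 shows that the reservoir tracks every $\pi_m$. Proposition 1 completes the proof. □

### C. Universality

**Proposition 2.** *Let $d=2$ and $D_m=[-1,5]$ for all $m$. Let $\mu$ be a smooth function of $y$ alone, with values in $[-1/2,9/2]$, such that*

$$\mu(y)=2y\quad(0\le y\le2),\qquad \mu(y)=0\quad(3\le y\le4). \tag{16}$$

*Then Assumption 1 holds.*

*Proof of Proposition 2.* Fix $P$, $\pi$, and $\mathcal V$. Choose $r\ge1$ such that $g$ is interior to $\mathcal V$ whenever $\|g-\mu\|_r$ is small enough. For a large integer $n$, set

$$\kappa=2MB^{rP},\quad \Lambda=\kappa^r,\quad \rho=\kappa^{-n},\quad \rho_j=\Lambda^{j-n}\rho,\quad \ell=nP. \tag{17}$$

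For $1\le j\le n$, let $y_j=3+j/(n+1)$ and $\chi_j(y)=\chi((n+1)(y-y_j))$. For $s=(e_0,\dots,e_n)\in G^{n+1}$, define

$$\gamma_s(\eta)=y_n+\rho\Big(8\sum_{i=0}^ne_iM^i+\eta\Big),\qquad \bar s=e_0*\cdots*e_n. \tag{18}$$

The intervals $\gamma_s((-2,6))$ are disjoint. For large $n$,

$$\rho\,(8M^{n+1}+6)\le14M\,2^{-n}<\frac1{4(n+1)}, \tag{19}$$

so these intervals lie where $\chi_n=1$. Let $\zeta$ be smooth, equal to $1$ on $[-1,5]$, and supported in $(-2,6)$. Writing $\eta_s=\gamma_s^{-1}(y)$, define

$$\begin{aligned}
H_h(x,y)={}&\sum_{j=1}^{n-1}\chi_j(y)\big[y_{j+1}+\Lambda(y-y_j)+8\rho_{j+1}M^{j+1}c_\ell(x)\big]\\
&+\chi_n(y)\big[y_1+8\rho_1Mc_\ell(x)\big]+\rho_1\sum_s\zeta(\eta_s)\big[8\bar s+h(x,\eta_s)\big],
\end{aligned} \tag{20}$$

$$\mathcal R(h)=\mu+2^{1-n}H_h. \tag{21}$$

The map $\mathcal R$ is continuous, and $H_h$ vanishes unless $3<y<4$.

First, we estimate the perturbation. Below, $C$ denotes constants independent of $n$. From (11) and (17),

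$$\rho_jM^j\|c_\ell\|_r\le C\rho M^nB^{rnP}=C2^{-n}.$$

The terms of the last sum in (20) have disjoint supports. For $h=\mu$, their total contribution to $\|H_h\|_r$ is at most $C\rho_1\rho^{-r}=C\Lambda\rho$. The functions $\chi_j$ also have disjoint supports, and $\Lambda$ does not depend on $n$. Therefore,

$$\|\mathcal R(\mu)-\mu\|_r\le Cn^r2^{-n}. \tag{22}$$

For large $n$, the map $\mathcal R(\mu)$ traps $[-1,5]$ and is interior to $\mathcal V$.

Next, we verify the simulation. Suppose that $y$ and $H=H_h(x,y)$ both lie in $[3,4]$. By (16) and (21), the next $n$ values of the $y$-component are

$$2^{1-n}H,\ 2^{2-n}H,\ \dots,\ H. \tag{23}$$

All except the last lie in $(0,2]$. We call these $n$ steps a *pass*. One pass reads $\ell$ letters.

Set $P'=n\ell$ and $L=L'=(n+1)\ell$. Split $u^{[L]}$ into words $v_1,\dots,v_{n+1}$ of length $\ell$, and define

$$s(u)=\big(\pi(u^{-L}),\pi(v_1),\dots,\pi(v_n)\big). \tag{24}$$

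This gives condition (i) of Definition 4. Split $w$ into words $w_1,\dots,w_n$ of length $\ell$. Then

$$s(uw)=(e'_0,\dots,e'_n)=\big(\overline{s(u)},\pi(v_{n+1}),\pi(w_1),\dots,\pi(w_{n-1})\big).$$

Let $h$ trap $[-1,5]$, and start at $(x,\gamma_{s(u)}(\eta))$ with $x\in X_L(u)$. At the start of pass $j$, the function $c_\ell$ takes the value $e'_j$. Induction using (20) and $\Lambda\rho_j=\rho_{j+1}$ shows that the $y$-component after pass $j$ is

$$y_j+\rho_j\Big(8\sum_{i=0}^je'_iM^i+h(x,\eta)\Big). \tag{25}$$

By (19), this point lies where $\chi_j=1$, which justifies the next induction step. For $j<n$, it lies in no cell. For $j=n$, it equals $\gamma_{s(uw)}(h(x,\eta))$. This gives condition (ii) and proves Proposition 2. □

Lemma 2 and Proposition 2 yield the main theorem.

**Theorem 1.** *For every finite alphabet $\Sigma$, there is a robustly universal $C^\infty$ reservoir of dimension two. That is, for any $F\in\mathbb F^{\rm rob}$ and $\varepsilon>0$, there exist a polynomial $p:\mathbb R^2\to\mathbb R$ and $\delta>0$ for which this one reservoir satisfies (4).*

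In particular, the reservoir recognizes every regular language over $\Sigma$ at every time, without delay, when only its readout is changed.

### D. Continuous-Time Reservoir

The maps in Theorem 1 have critical points, whereas the flow of a smooth differential equation is invertible. We therefore need a second model map.

**Proposition 3.** *For $d=13$, Assumption 1 holds for a map $\mu$ of $y$ alone with everywhere positive Jacobian determinant, and for bodies $D_m$ that are symmetric about the origin.*

The proof is in Appendix A. We say that a continuous input $v:[0,\infty)\to\mathbb R$ *carries* the letters $u_1,u_2,\dots$ if $v=u_j$ on the middle third of $[j-1,j]$ for every $j$. Every letter sequence is carried by an input with Lipschitz constant at most $3k/2$.

**Theorem 2.** *There exist $z_{\rm in}\in\mathbb R^{25}$ and a smooth $\phi:\mathbb R^{25}\times\mathbb R\times\mathbb R\to\mathbb R^{25}$, 1-periodic in its last argument, with the following property. For any $F\in\mathbb F^{\rm rob}$ and $\varepsilon>0$, there exist a polynomial $p$ and $\delta>0$ such that*

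$$\dot z=\phi(z,v(t),t)+w(t),\qquad \|z(0)-z_{\rm in}\|\le\delta,\qquad \sup_t\|w(t)\|\le\delta \tag{26}$$

*implies $|F(u_1\cdots u_j)-p(z(j))|<\varepsilon$ for all integers $j\ge0$, whenever $v$ carries $u_1,u_2,\dots$ and $w$ is measurable.*

We use the following form of the disc theorem [21, Ch. 8, Sec. 3]. Embeddings of compact sets are understood to extend smoothly to neighborhoods.

*Let $\Omega\subset\mathbb R^N$ be open and convex, with $N\ge2$. Suppose that finitely many disjoint embedded bodies in $\Omega$ are mapped onto disjoint subsets of $\Omega$ by orientation-preserving embeddings. Then these embeddings are restrictions of the time-one map of one smooth time-dependent vector field with compact support in $\Omega$.*

*Proof of Theorem 2.* By Proposition 3 and Lemma 2, there is a robustly universal reservoir (12) with $\det\partial_yg>0$ on $X\times D_0$. For $0<\lambda<1/2$, define

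$$\hat f_a(x,y,y')=\big(b_a(x),\,g(x,y),\,y+\lambda y'\big) \tag{27}$$

on the body $\hat Z=X\times D_0\times2D_0\subset\mathbb R^{25}$, with $y'=0$ initially. These maps send $\hat Z$ into its interior and have positive Jacobian determinants. Their $\delta$-trajectories project to those of (12), so robust universality is preserved.

If two points have the same image under $\hat f_a$, their $x$-components agree and their $y$-components differ by at most $\lambda\operatorname{diam}(2D_0)$. By compactness, the maps $g(x,\cdot)$ are uniformly locally injective. Hence, $\hat f_a$ is an embedding of $\hat Z$ for small $\lambda$.

By the disc theorem, $\hat f_a$ agrees on $\hat Z$ with the time-one map of a compactly supported field $V_a(z,t)$. Reparametrize time so that $V_a$ vanishes for $t\notin[1/3,2/3]$, extend it periodically, and set

$$\phi(z,v,t)=\sum_{a\in\Sigma}\chi(v-a)V_a(z,t).$$

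This field is globally Lipschitz in $z$. By Grönwall's inequality, a solution of (26) sampled at integer times is a $C\delta$-trajectory of (27) for small $\delta$, where $C$ is fixed. This proves Theorem 2. □

## IV. Necessary Conditions for Robust Universality

### A. Lyapunov Exponents

Let $K$ be the closure of the reachable set $\{f_u(z_{\rm in})\mid u\in\Sigma^*\}$ of a reservoir.

**Definition 5.** *A stationary regime is a stationary ergodic process $(u_t,z_t)_{t\in\mathbb Z}$ in $\Sigma\times K$ with $z_{t+1}=f_{u_{t+1}}(z_t)$. Its Lyapunov exponents are those of the matrices $A_t=Df_{u_{t+1}}(z_t)$, with the value $-\infty$ allowed.*

Every stationary ergodic input law has such a regime, by time averaging and ergodic decomposition.

**Theorem 3.** *If a $C^2$ reservoir is robustly universal, then zero is a Lyapunov exponent of every stationary regime.*

The proof is in Appendix B. It adapts Katok's argument for hyperbolic measures [22] and uses only the ability to count time modulo every integer.

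Theorem 3 excludes both contracting regimes and hyperbolic chaotic regimes. In general, the zero exponent need not be the largest, because an unrelated chaotic subsystem can be appended to a reservoir. For the reservoir constructed in Theorem 1, it is the largest. Indeed, its Jacobian matrices are triangular with one diagonal entry $1/B$, so its exponents are exactly $0$ and $-\log B$ in every stationary regime. In this precise sense, that reservoir operates at the edge of chaos.

### B. State Dimension

**Theorem 4.** *For an alphabet with at least two letters, no $C^2$ reservoir of dimension one is robustly universal.*

The proof is in Appendix C. Recording recent letters requires contraction, whereas Theorem 3 requires a neutral direction. One variable cannot provide both.

## V. Conclusion

For finite-alphabet inputs, one smooth reservoir with a polynomial readout can approximate every target that any compact-state system can approximate under small bounded noise. The target need not have fading memory, and no feedback is trained. In discrete time, two state variables are necessary and sufficient for a smooth reservoir, and a zero Lyapunov exponent is unavoidable. A smooth time-periodic differential equation has the same approximation property at the sampling times.

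The constructions use infinitely many scales and give no practical bounds on the noise level or the degree of the readout. We leave open whether an analytic reservoir, such as a finite tanh network, can be robustly universal. We have also not determined the minimal dimension in Theorem 2.

## Appendix A: Proof of Proposition 3

### 1) Model Map

Write $y=(\theta,\hat y)$ and $\hat y=(\xi,q,\theta',\xi')$, where $\theta,\xi,\theta',\xi'\in\mathbb R^2$ and $q=(q_0,q_1,q_2,q_3)\in\mathbb R^4$. The variable $\theta$ is a clock, $\xi$ is used to erase data, and $q$ holds data. The pair $(\theta',\xi')$ is reserved for the next level.

Let $D(R)$ be the set on which the four planar variables and the four numbers $q_i$ have norm at most $R$. Let $\hat D(R)$ be its $\hat y$-factor. Put $R_m=2+2^{-m}$ and $D_m=D(R_m)$.

For some $\tau_0\in(0,1)$, there is a smooth map $\iota:\mathbb R^2\to\mathbb R^2$ with positive Jacobian determinant such that

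$$\|\iota(\xi)\|\le\|\xi\|,\qquad \iota(\xi)=\xi\ \ (\|\xi\|\le3\tau_0),\qquad \iota(\xi_+)=\iota(\xi_-)=:\xi_* \tag{28}$$

for two distinct points $\xi_\pm$ of the unit disc. To construct it, modify the complex map $(e^{10\xi}-1)/10$ near $0$ so that it is the identity for $\|\xi\|\le4\tau_0$. Then compose it with a radial embedding of the plane into $\{\|\xi\|<4\tau_0\}$ that does not increase norms and is the identity for $\|\xi\|\le3\tau_0$.

Let $\alpha\in\mathbb R/\mathbb Z$ be the angle of $\theta$, measured in full turns, and let $\theta_*=(1,0)$. Choose the following smooth functions:

- $\omega(\alpha)\ge0$, equal to $1/10$ for $|\alpha|\le1/5$ and to $0$ on $[1/4,3/4]$;
- $\chi_0(\theta)=\chi(\|\theta\|-1)$;
- $\tau(\theta)\in[\tau_0,1]$, equal to $1$ near $\theta_*$ and to $\tau_0$ outside the sector $|\alpha|<1/50$.

Let $\varphi$ be the time-one map of $\chi_0\omega\,\partial_\alpha$ on the $\theta$-plane. Define

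$$\nu(\theta,\xi)=\Big(\varphi(\theta),\ \frac{\iota(\tau(\theta)\xi)}{\tau(\theta)}\Big),\qquad \mu=\nu\times\mathrm{id}_{\mathbb R^8}. \tag{29}$$

The map $\mu$ has positive Jacobian determinant and sends each $D(R)$ into itself. Let $I$ be the map that changes $\xi$ as in (29) and fixes all other variables. On $D(3)$, it is the identity outside the sector $|\alpha|<1/50$.

### 2) One Turn of the Clock

Fix $m$, $P$, $\pi$, and $\mathcal V$. We may assume that $\mathcal V$ is an open $C^r$ ball about $\mu$ on a compact set, with $r\ge1$. Choose $R'\in(R_{m+1},R_m)$, and let $\Omega=\operatorname{int}\hat D(R_m)$. Define

$$Y_1=\psi(\alpha)\chi_1(\hat y)\,(q_1\partial_{q_1}-q_2\partial_{q_2}).$$

Here, $\psi\ge0$ is smooth, is supported in $(1/4,1/2)$, and has integral $1$. The smooth function $\chi_1$ has compact support in $\Omega$. On $\hat D(R')$, it equals $-1$, $0$, and $1$ when $q_3$ lies in $[-1,-1/2]$, $[-1/4,1/4]$, and $[1/2,1]$, respectively.

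Let $Y_2$ be a smooth $\alpha$-dependent field on $\Omega$ with compact support in $(1/2,3/4)\times\Omega$. Let $\Psi$ be its flow across this interval, with $\alpha$ as time. We choose $\Psi$ in part 3. For an integer $n$, define $\sigma\in(0,1/n]$ by

$$\int_0^1\frac{d\alpha}{\omega(\alpha)+\sigma}=n.$$

For $\beta>0$, let $\Phi_n$ be the time-one map of

$$\chi_0\big[(\omega+\sigma)\partial_\alpha+\beta Y_1+\sigma Y_2\big]. \tag{30}$$

We use the map

$$g_n(x,\cdot)=\Phi_n\circ I\circ E_x, \tag{31}$$

where the writing map $E_x$, defined in part 4, changes only $q_1$ and $q_2$ and is the identity outside $|\alpha|<1/50$.

Start with $\theta$ near $\theta_*$, so that $|\alpha|\le1/100$. After $n$ steps, $\theta$ returns exactly to its initial value. At the intermediate steps, it avoids the sector $|\alpha|<1/50$, because its angular speed is at least $1/10$ for $|\alpha|\le1/5$. We call these $n$ steps a *turn*. On the states used below, a turn performs four operations in order:

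(a) it applies $E_x$;

(b) it replaces $\xi$ by $\iota(\xi)$;

(c) it multiplies $q_1$ by $e^{\beta\chi_1/\sigma}$ and divides $q_2$ by the same factor;

(d) it applies $\Psi$ to $\hat y$.

We now fix $\beta$ so small that (31), with $\sigma=0$ and $E_x=\mathrm{id}$, belongs to $\mathcal V$. This choice does not involve $\Psi$. Then we fix a positive integer $J$ with

$$\beta J>rP\log B. \tag{32}$$

### 3) Choice of $\Psi$

A *round* consists of $N$ turns, where $N$ is chosen below. A period consists of $4J$ rounds, numbered modulo $4J$. The variable $q_3$ counts the turns of a period. The variable $q_0$ encodes a pair in $G^2$ by one of $M^2$ distinct points of $(0,1)$. The registers $q_1$ and $q_2$ encode a list $(e_1,\dots,e_i)$ of at most $2J$ digits by

$$\sum_{l=1}^ie_l(2M)^{-l}\in[0,1/2).$$

Each code may have a small additive offset, and $\xi$ is a small offset from $0$.

We require the following actions, all of which preserve the offsets.

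- Round $0$ replaces the pair $(e,e')$ by $(e',e'*e_1*\cdots*e_{2J})$, using the list in $q_1$, and resets that list to $0$. It also applies $\nu$ to $(\theta',\xi')$. Apart from the writing in (a), it leaves $q_2\in[-1,1]$ unchanged.
- Round $2J$ does the same with the two registers exchanged, but does not apply $\nu$.
- In the other rounds, $\Psi$ only advances $q_3$.

Any map of a finite set is a composition of identifications of two points, followed by an injection. An injection of code points is performed by translating their neighborhoods. To identify two code points $a_\pm$ of the $(q_0,q_1)$-plane, let $\iota_\pm^{-1}$ be the local inverses of $\iota$ that send $\xi_*$ to $\xi_\pm$. In one turn, prescribe

$$\Psi:(\xi,a_\pm+o)\mapsto\big(\iota_\pm^{-1}(\xi_*+\xi),\,a_++o\big) \tag{33}$$

for small offsets $\xi$ and $o$, leaving the other code neighborhoods in place. The two images are disjoint. Operation (b) of the next turn sends both to $(\xi_*+\xi,a_++o)$ and fixes the other neighborhoods. Operation (d) then subtracts $\xi_*$ on the merged neighborhood.

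To apply $\nu$, prescribe the following in two successive turns:

$$(\xi,\theta',\xi')\mapsto(\tau(\theta')\xi',\theta',\xi),\qquad (\xi,\theta',\xi')\mapsto\big(\xi',\varphi(\theta'),\xi/\tau(\theta')\big). \tag{34}$$

Operation (b) occurs between them. By (28), it preserves the inequality $\|\xi\|\le\tau(\theta')R'$. We use the embedded body defined by this inequality and the bounds on the other variables as the domain of the second map.

The number of turns needed depends only on $J$ and $M$. Choose $N$ accordingly and fill the rounds with idle turns. Assign distinct counter values to the $4JN$ turns: in $(-1/4,1/4)$ for rounds $0$ and $2J$, in $(-1,-1/2)$ for rounds $1,\dots,2J-1$, and in $(1/2,1)$ for the remaining rounds. In every turn, $\Psi$ also translates $q_3$ to its next value.

For sufficiently small offsets, all these prescriptions are orientation-preserving embeddings of finitely many disjoint embedded bodies in $\hat D(R')$, and their images are disjoint. Different turns are separated by $q_3$. The disc theorem therefore gives one map $\Psi$, and hence $Y_2$, that realizes all of them. These choices do not depend on $n$.

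### 4) Recording the Input

A round reads $\ell=NnP$ letters. Put $A=e^{\beta N/\sigma}\ge e^{\beta Nn}$. At the start of round $j$, we represent register $i$ as $a_i(j)$ times the sum of its code and offset, where

$$a_1(j)=A^{-\min\{j-1,\,4J-j\}}\quad(1\le j\le4J),\qquad a_2(j)=a_1(j+2J). \tag{35}$$

These scales agree with operation (c). Each register has scale $1$ in the round that empties it.

At the start of rounds $J+1,\dots,3J$, append the digit $c_\ell(x)$ to register $1$. At the start of rounds $1-J,\dots,J$, append it to register $2$. The $l$th digit is appended by adding $a_i(j)(2M)^{-l}c_\ell(x)$ to $q_i$. We define $E_x$ by these additions, multiplied by cutoffs that select $\theta$ near $\theta_*$ and the first counter value of the round. The cutoffs are supported in $\operatorname{int}D_m$ and do not depend on $n$.

By (35), each addition occurs when $a_i(j)\le A^{-J}$. From (11) and (32), the $C^r$ norm in $(x,y)$ of $E_x(y)-y$ is at most

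$$CA^{-J}B^{r\ell}\le C\exp\big(-Nn(\beta J-rP\log B)\big)\to0\qquad(n\to\infty). \tag{36}$$

Because $\sigma\to0$ as well, $g_n\in\mathcal V$ for large $n$.

### 5) Simulation

Let $P'=4J\ell$ and $L=L'=5J\ell$. Split $u^{[3J\ell]}$ into $3J$ words of length $\ell$. Define $s(u)$ to consist of

- the pair $(\pi(u^{-5J\ell}),\pi(u^{-3J\ell}))$;
- the summaries of the first $2J$ words, placed in register $1$;
- the summaries of the next $J-1$ words, placed in register $2$.

This gives condition (i) of Definition 4. The last of the $3J$ words is recorded at the start of round $0$. Each later round records the word read in the preceding round, and the registers are emptied in chronological order. Hence, one period changes the codes from $s(u)$ to $s(uw)$.

Define an affine embedding $\gamma_s$ on $D(R')$ as follows. Copy the first four coordinates of $\eta$ into $(\theta',\xi')$. Use a small multiple of the other eight as the offsets of $(\theta,\xi,q)$ from $\theta_*$, $0$, the codes of $s$, and the initial counter value. Finally, multiply $q_2$ by $a_2(0)$. The images are disjoint. Parts 2–4 show that one period sends

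$$\gamma_{s(u)}(\eta)\mapsto\gamma_{s(uw)}(\mu(\eta))\qquad(\eta\in D(R')). \tag{37}$$

At each intermediate step, either the clock or the counter keeps the state outside all the sets $\gamma_s(D(R'))$.

These orbits lie in a compact subset of $\operatorname{int}D_m$, and $g_n(X\times D_m)\subset D_m$ for large $n$. Compose $g_n$ with $y\mapsto(1-\epsilon\chi_2(y))y$, where $0\le\chi_2\le1$ is smooth, vanishes on that compact subset, and equals $1$ near $\partial D_m$. For small $\epsilon>0$, the resulting map $g$ lies in $\mathcal V$, traps $D_m$, and still satisfies (37).

Because $\mu$ is a local diffeomorphism, every $h$ near $\mu$ can be written as

$$h(x,\eta)=\mu(\eta+\Delta_h(x,\eta))\qquad\big((x,\eta)\in X\times D_{m+1}\big).$$

Here, $\Delta_h$ is obtained from the local inverse of $\mu$ at $\eta$ and is multiplied by a fixed cutoff with compact support in $\mathbb R\times\operatorname{int}D(R')$. It depends continuously on $h$, and $\Delta_\mu=0$. Define

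$$\mathcal R(h)(x,\gamma_s(\eta))=g\big(x,\gamma_s(\eta+\Delta_h(x,\eta))\big)\qquad(\eta\in D(R')),$$

and let $\mathcal R(h)=g$ elsewhere. Then $\mathcal R$ is continuous near $\mu$, and $\mathcal R(\mu)=g$. Equation (37) and the avoidance property give condition (ii) of Definition 4 on $D_{m+1}$, which proves Proposition 3. □

## Appendix B: Proof of Theorem 3

Suppose that a stationary regime has no zero exponent. We use the following consequence of the Oseledets theorem for possibly singular matrices [23]. There exist $\lambda>0$ and stationary projections $\Pi_t$ such that $A_t\Pi_t=\Pi_{t+1}A_t$ and $A_t:\ker\Pi_t\to\ker\Pi_{t+1}$ is invertible. Define

$$\mathcal G(i,j)=\begin{cases}A_{i-1}\cdots A_j\Pi_j&(i\ge j),\\ -\big(A_{j-1}\cdots A_i|_{\ker\Pi_i}\big)^{-1}(\mathrm{id}-\Pi_j)&(i<j).\end{cases}$$

For $\epsilon=\lambda/4$, there are stationary finite random variables $C_t$ such that, almost surely,

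$$\|\mathcal G(i,j)\|\le C_je^{-\lambda|i-j|},\qquad C_{t+j}\le C_te^{\epsilon|j|}. \tag{38}$$

Fix a typical sample path. By recurrence, some constant $C$ satisfies $C_t\le C$ for infinitely many $t$. At these times, $(z_t,\Pi_t)$ is bounded. Hence, we can choose $s<t$ with $C_s,C_t\le C$ and with

$$\Delta=\|z_s-z_t\|+\|\Pi_s-\Pi_t\|$$

as small as we wish.

First, we join the past of time $s$ to the future of time $t$ by an exact trajectory. Let

$$T=\Pi_t\Pi_s+(\mathrm{id}-\Pi_t)(\mathrm{id}-\Pi_s).$$

Then $T\Pi_s=\Pi_tT$ and $\|T-\mathrm{id}\|\le(2C+1)\Delta$. Define

$$(\bar z_j,a_j,\bar A_j,\bar\Pi_j)=\begin{cases}(z_{s+j},u_{s+j+1},A_{s+j},\Pi_{s+j})&(j<0),\\(z_{t+j},u_{t+j+1},A_{t+j},\Pi_{t+j})&(j\ge0),\end{cases}$$

except that $\bar A_{-1}=TA_{s-1}$. For small $\Delta$, these matrices and projections have the same invariance and invertibility properties as before. Splitting products at time $0$ and using (38), we see that their function $\bar{\mathcal G}$ satisfies

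$$\|\bar{\mathcal G}(i,j)\|\le2(C+1)^2e^{-\lambda|i-j|+\epsilon|j|}. \tag{39}$$

Put $N_j(\xi)=f_{a_j}(\bar z_j+\xi)-\bar z_{j+1}-\bar A_j\xi$. For $j\ne-1$, we have $N_j(0)=0$ and $\|DN_j(\xi)\|=O(\|\xi\|)$ when $\|\xi\|\le1$. For $j=-1$, both statements hold up to an additional $O(\Delta)$. Consider the operator

$$(\mathcal T\xi)_i=\sum_{j\in\mathbb Z}\bar{\mathcal G}(i,j+1)N_j(\xi_j) \tag{40}$$

on the ball $\sup_je^{\epsilon|j|}\|\xi_j\|\le\rho$, where $\rho\le1$. We have

$$e^{\epsilon|i|}\sum_je^{-\lambda|i-j|}e^{\epsilon|j|}e^{-2\epsilon|j|}\le\sum_{l\in\mathbb Z}e^{-(\lambda-\epsilon)|l|}<\infty.$$

Thus, by (39), $\mathcal T$ has Lipschitz constant $O(\rho+\Delta)$ in the weighted norm, and $\|\mathcal T0\|=O(\Delta)$. The implied constants do not depend on $s$ or $t$. Choose $\rho$ small and then $\Delta$ small. The contraction principle gives a fixed point $\xi$. The sequence $\zeta_j=\bar z_j+\xi_j$ satisfies

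$$\zeta_{j+1}=f_{a_j}(\zeta_j),\qquad \lim_{j\to-\infty}\|\zeta_j-z_{s+j}\|=\lim_{j\to\infty}\|\zeta_j-z_{t+j}\|=0. \tag{41}$$

Next, take an integer $m>t-s$. The reservoir tracks $|u|\bmod m$. Let $W_i$ $(i\in\mathbb Z/m\mathbb Z)$ be the disjoint sets (7), with a small noise level $\delta$. Every letter maps $W_i$ into $W_{i+1}$. Moreover, $R_\delta(u)$ contains the $\delta$-ball about $f_u(z_{\rm in})$. Hence, the $\delta/2$-ball about any point of $K$ lies in a single $W_i$.

By (41), $\zeta_j$ and $z_{s+j}$ belong to the same $W_i$ for all sufficiently negative $j$, and therefore for all $j$. For large $j$, the same is true of $\zeta_j$ and $z_{t+j}$. It follows that $m$ divides $t-s$. This contradiction proves Theorem 3. □

## Appendix C: Proof of Theorem 4

The argument compares entropy with contraction, in the spirit of Ledrappier [24]. Suppose that a scalar $C^2$ reservoir is robustly universal. Drive it by independent uniform letters, and choose an ergodic stationary distribution of the resulting Markov chain on $K$. This gives a stationary regime in which $w=u_1\cdots u_n$ is independent of $z_0$.

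By Theorem 3, $\mathbb E\log|A_0|=0$. Because $A_0$ is bounded, $\log|A_0|$ is integrable. Put

$$S_t=\sum_{j=0}^{t-1}\log|A_j|,\qquad m=\Big\lceil\max_{0\le t\le n}|S_t|\Big\rceil.$$

The ergodic theorem gives $m/n\to0$ almost surely. These ratios are bounded by the uniformly integrable variables $n^{-1}\big(1+\sum_{j=0}^{n-1}\big|\log|A_j|\big|\big)$. Therefore,

$$\mathbb E\,m=o(n). \tag{42}$$

Let $C\ge1$ bound all $|f_a''|$ on the $1$-neighborhood of $K$, and set $r=e^{-3m}/(4Cn)$. We claim that

$$\tfrac12e^{S_t}\le|f_{u_1\cdots u_t}'(z)|\le2e^{S_t}\qquad(|z-z_0|\le r,\ 0\le t\le n). \tag{43}$$

Indeed, if (43) holds up to time $t<n$, the image of $z$ is within $2e^mr$ of $z_t$. Because $|A_t|\ge e^{-2m}$, the next derivative factor differs from $A_t$ by a relative error of at most $1/(2n)$. A product of at most $n$ such ratios lies in $[1/2,2]$. This proves (43) by induction.

Let $\operatorname{Ent}$ denote Shannon entropy, and let $Y=(m,\lfloor z_0/r\rfloor)$. We have $\operatorname{Ent}(m)\le1+\log(1+\mathbb E\,m)$. Given $m$, the second entry of $Y$ takes $O(ne^{3m})$ values. Hence, (42) gives $\operatorname{Ent}(Y)=o(n)$.

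The reservoir approximates an injective integer code of the last $n$ letters within $1/3$. The compact sets $f_w(K)$ with $|w|=n$ are therefore disjoint. Write $[z]=\lfloor z/\rho\rfloor$, where $\rho>0$ is smaller than all distances between these sets. Then $[z_n]$ determines $w$.

Consider two outcomes with the same $Y$ and $[z_n]$. Their values of $z_0$ are within $r$ of each other, and their values of $z_n$ are within $\rho$. By (43), their values of $z_0$ are in fact within $2e^m\rho$. Thus, given $Y$ and $[z_n]$, the variable $[z_0]$ takes at most $2e^m+2$ values. Consequently,

$$\begin{aligned}
n\log k+\operatorname{Ent}([z_0])&=\operatorname{Ent}(w,[z_0])\\
&\le\operatorname{Ent}([z_n])+\operatorname{Ent}(Y)+\mathbb E\log(2e^m+2).
\end{aligned} \tag{44}$$

By stationarity, $\operatorname{Ent}([z_0])=\operatorname{Ent}([z_n])<\infty$. Hence, $n\log k\le o(n)$, which contradicts $k\ge2$ and proves Theorem 4. □
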